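\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\M{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\pp{\mathsf{p}}
\newcommand{\op}{\textup{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\title{\Large\bf Optimal Bootstrap Rates for Robust Max Statistics\\ under Pairwise Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Lopes showed that a truncated max statistic can be bootstrapped at the dimension-free rate $n^{-1/2+\epsilon}$ when the variances decay and every projection of the data satisfies $L^{4+\delta}$-$L^2$ moment equivalence. We find the \emph{exact rate} for their procedure under much weaker moment conditions. Let $q>2$. If $L^q$-$L^2$ equivalence holds just for sums and differences of two standardized covariates, then a suitable number of median-of-means blocks gives the rate $n^{-\min\{1/2,\,1-2/q\}}$. In particular, four moments give $n^{-1/2}$ with no logarithmic factor. If the equivalence holds only for single covariates, the rate is $n^{-1/2+1/q}$. Both rates are \emph{minimax optimal}, do not depend on the dimension, and require no density. They hold under arbitrary correlations at the quantiles used for inference, and in the Kolmogorov metric under a mild effective rank condition. We also obtain these rates for the coverage error, and we show that a median of bootstrap distributions is optimal at exponentially high confidence levels.
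\end{abstract}

\section{Introduction}\label{sec:intro}

Simultaneous inference on the entries of a mean vector $\mu\in\R^p$ is often carried out through the statistic $\max_{j\leq p}\sqrt n(\bar X_j-\mu_j)$, whose distribution can be estimated by the bootstrap even when $p$ far exceeds the sample size $n$~\cite{CCK13,CCK17}. For light-tailed data, the accuracy of this approach is now well understood. Rates close to $n^{-1/2}$ hold independently of $p$ when the variances decay~\cite{LLM,LY}, and they hold up to logarithmic factors in $p$ for unrestricted covariance matrices~\cite{LM,CCKK}. For heavy-tailed data, however, Gaussian approximation of this statistic breaks down once $p$ grows like a large enough power of $n$~\cite{ZW,KP24}.

A natural remedy is to replace the sample mean with a robust counterpart. Approximations for trimmed and winsorized means have been established under $q>2$ coordinate-wise moments~\cite{Resende,KP25}, with bounds that depend on $p$ and fall short of $n^{-1/2}$ by a power of $n$. The work closest to ours is that of Liu and Lopes~\cite{LL}, who introduced a truncated and partially standardized max statistic $\M_n$. Their Theorem~1 states that a multiplier bootstrap approximates its distribution within $cn^{-1/2+\epsilon}$, with probability at least $1-cn^{-\delta/4}$, for every $p$. It assumes $L^{4+\delta}$-$L^2$ moment equivalence in all directions, bounded marginal densities, two-sided polynomial variance decay, and a restriction on the correlations.

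Several questions remain after that result. It does not cover data with four or fewer moments, and its proof loses a power of $n$ by reducing the problem to a polynomially growing number of coordinates. Also, moment equivalence in all directions is a strong requirement for a statistic that is computed one coordinate at a time. Some joint condition is to be expected, because the sharp exponent for Gaussian approximation over rectangles under a $q$th moment envelope alone is $1/2-1/q$, which equals $1/4$ when $q=4$~\cite{CCKK}. The issue is how little needs to be added in order to recover the parametric rate.

In this paper, we show that it is enough to control \emph{pairs} of covariates. If $L^q$-$L^2$ equivalence holds for linear combinations of at most $\nu\in\{1,2\}$ covariates, then the procedure of~\cite{LL} attains the rate $n^{-\kappa}$, where
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac12\,,\ \nu\Big(\frac12-\frac1q\Big)\Big\}.
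\end{equation}
Thus, passing from single covariates to pairs doubles the exponent until it reaches $1/2$. No estimator can do better, and assuming equivalence in all directions brings no further gain. The same rate holds for the coverage error of the associated confidence intervals, without any condition on the correlations.

The proof has two main new ingredients. The first is a Berry-Esseen bound of order $d^{5/2}n^{-\kappa}$ for orthants in $\R^d$, which is uniform over singular covariance matrices and has no logarithmic factor (Proposition~\ref{prop:BE}). The second is a block-splitting argument that turns a bound with polynomial dependence on $d$ into a dimension-free bound under variance decay, at no cost in $n$ (Proposition~\ref{prop:local}).

These build on several earlier ideas. Localization of the maximizing index comes from~\cite{LLM,LY,LL}. Differentiating Gaussian measures of polyhedra through their facets follows~\cite{FKLZ}, and the use of Gaussian partial sums as smoothing in the Lindeberg method is as in~\cite{Lopes22}. Sums and differences of two covariates were singled out by Lopes and Masini~\cite{LM}, who imposed a sub-Gaussian condition on them to obtain a bootstrap rate of $n^{-1/2}$ up to powers of $\log(pn)$. The observation that covariance restrictions can be avoided at upper quantiles appears in~\cite{Vijay}. When $\nu=1$, our exponent is the one found in~\cite{CCKK}, and our contribution in that case is the dimension-free bootstrap bound together with a lower bound for all estimators.\\

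\noindent\textbf{Notation.} We write $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$, and use $\|\cdot\|_2$, $\|\cdot\|_\infty$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the usual vector and matrix norms. Inequalities between vectors are entrywise. The standard normal distribution function and density are $\Phi$ and $\phi$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The letter $c$ stands for a positive constant that may change between occurrences and depends only on parameters declared to be fixed, never on $n$ or $p$. The relation $a\lesssim b$ means $a\leq cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Method}\label{sec:method}

We first recall the procedure of~\cite{LL}. Let $X_1,\dots,X_{n+m_n}\in\R^p$ be i.i.d., with coordinate-wise means $\mu_j$ and variances $\sigma_j^2>0$. The last $m_n$ observations form a hold-out set, which is divided into $b_n$ blocks of even length $\ell_n$. In each block, we compute the average of the values $X_{ij}$, and the average of $\frac12(X_{ij}-X_{i'j})^2$ over $\ell_n/2$ disjoint pairs $(i,i')$. The medians of these two quantities across blocks are denoted by $\tilde X_j$ and $\hat\sigma_j^2$.

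Let $\varphi_t(x)=\textup{sgn}(x)(|x|\wedge t)$ and $\hat t_j=\sqrt n\hat\sigma_j$, and fix $\tau\in[0,1)$. The robust max statistic and its bootstrap version are
\[
\M_n=\max_{j\leq p}\sum_{i=1}^n\frac{\varphi_{\hat t_j}(X_{ij}-\mu_j)}{\hat\sigma_j^\tau\sqrt n},
\qquad
\M_n^*=\max_{j\leq p}\sum_{i=1}^n\frac{\xi_i\big(\varphi_{\hat t_j}(X_{ij}-\tilde X_j)-\bar\varphi_j\big)}{\hat\sigma_j^\tau\sqrt n},
\]
where $\bar\varphi_j=\frac1n\sum_{i\leq n}\varphi_{\hat t_j}(X_{ij}-\tilde X_j)$, and the $\xi_i$ are i.i.d.\ $N(0,1)$ variables independent of the data. Since we allow discrete data, a sum is defined to be 0 when $\hat\sigma_j=0$. We write
\[
F_n(s)=\P(\M_n\leq s),\qquad F_n^*(s)=\P(\M_n^*\leq s\,|\,X),
\]
where $X$ refers to all of the observations. If $\hat x_\alpha$ is the $(1-\alpha/2)$-quantile of $F_n^*$, then the simultaneous confidence intervals of~\cite{LL}, computed without Monte Carlo error, are
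\[
\hat{\mathcal I}_j=\Big\{x\in\R:\ \Big|\sum_{i=1}^n\frac{\varphi_{\hat t_j}(X_{ij}-x)}{\hat\sigma_j^\tau\sqrt n}\Big|\leq\hat x_\alpha\Big\},\qquad j=1,\dots,p.
\]

For guarantees at very high confidence levels, we also apply the median-of-means principle~\cite{LuM} to the bootstrap itself. Divide both the main and hold-out samples into $g$ groups of equal size, discarding remainders as needed. Run the above procedure separately on each of the $g$ smaller datasets, keeping the number of blocks unchanged. The pointwise median of the resulting bootstrap distribution functions is denoted by $F^*_{n,g}$.

\section{Theory}\label{sec:theory}

The dimension and the distribution of the data may vary with $n$. Because the method does not depend on how the covariates are labeled, we take $\sigma_1\geq\cdots\geq\sigma_p$. Let $R$ be the correlation matrix of $X_1$, and let $R(k)$ be its leading $k\times k$ submatrix.

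\begin{assume}\label{A}
There are fixed constants $C\geq1$, $\beta>0$, $q>2$, and $\nu\in\{1,2\}$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $v\in\R^p$ has at most $\nu$ non-zero entries, then $\|\langle v,X_1-\mu\rangle\|_{L^q}\leq C\|\langle v,X_1-\mu\rangle\|_{L^2}$.
\item If $1\leq l\leq j\leq p$, then $\sigma_j\leq C(l/j)^\beta\sigma_l$.
\item The hold-out set satisfies $n/C\leq m_n\leq Cn$ and $b_0\leq b_n\leq C\log n$, where $b_0=b_0(q,\beta,\tau)$ is the constant in~\eqref{eq:b0}.
\end{enumerate}
\end{assume}

\noindent\textbf{Remarks.} Condition (ii) follows from the assumption $\sigma_j\asymp\sigma_1j^{-\beta}$ in~\cite{LL}, and it also permits faster profiles such as exponential decay. Condition (iii) permits both the choice $b_n\asymp\log n$ made there and the constant choice $b_n=b_0$.\\

\noindent\textbf{Examples of pairwise moment equivalence.} Let $U_{ij}=(X_{ij}-\mu_j)/\sigma_j$. Since $U_{1j}+U_{1k}$ and $U_{1j}-U_{1k}$ are uncorrelated, condition (i) with $\nu=2$ is equivalent, up to a factor of $\sqrt2$ in $C$, to
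\[
\|U_{1j}\pm U_{1k}\|_{L^q}\leq C\|U_{1j}\pm U_{1k}\|_{L^2}\qquad\text{for all }j,k.
\]
For instance, it holds for any distribution with $\max_j\|U_{1j}\|_{L^q}\lesssim1$ whose off-diagonal correlations are bounded away from $\pm1$. Combinations of three covariates may still have arbitrarily large kurtosis, as happens when $X_{11},X_{12}$ are independent standard normal variables and $X_{13}-X_{11}-X_{12}$ is the indicator of an independent rare event.\\

\noindent\textbf{Examples of correlation matrices.} The correlations affect our bounds only at lower quantiles, and only through the integer
\[
L=\max\big\{l\leq p\wedge n:\ \mathtt r(l)\leq 1\vee\log^2 l\big\},
\qquad\text{where}\quad
\mathtt r(l)=\max_{k\leq l}\frac{k}{\|R(k)\|_{\op}}.
\]
Every correlation matrix satisfies $\|R(l)\|_{\op}\leq l$, and we have $L\lesssim1$ as soon as $\|R(l)\|_{\op}=o(l/\log^2l)$ uniformly in $n$. This covers bounded operator norms, as well as autoregressive, banded, and polynomially decaying correlations in any order of the covariates. It also holds if $\|R(l)\|_F^2\leq Cl^{2-1/C}$ for all $l$. In~\cite{LL}, the last inequality is assumed at the single value $l_n=\lceil n^{\epsilon/(24(\beta\vee1))}\wedge p\rceil$, where one may take $\epsilon<1/2$. In that case $L\leq l_n$ for large $n$, because either $l_n=p$ or $\mathtt r(l_n)\geq l_n^{1/(2C)}/\sqrt C>\log^2n$.\\

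To state the main result, let $\kappa$ be as in~\eqref{eq:kappa}, and define
\[
r_n=\begin{cases}(b_n/n)^{\kappa}&\text{if }\nu=2,\ q\leq4,\ \tau>0,\\ n^{-\kappa}&\text{otherwise},\end{cases}
\qquad\quad
\lambda=\begin{cases}2q/(q+2)&\text{if }\nu=1,\\ q/2&\text{if }\nu=2.\end{cases}
\]
Note that $r_n\asymp n^{-\kappa}$ in all cases when $b_n=b_0$. Also put
\[
\Psi_n(u)=e^{-nu^2}+n(nu)^{-\lambda}.
\]

\begin{theorem}\label{thm:main}
Fix $\tau\in[0,1)$ and $s_0>0$, and let Assumption~\ref{A} hold. There is a constant $c$ depending only on $(C,\beta,q,\tau,s_0)$ such that, for every $u\geq r_n$, the bounds
\begin{align}
\sup_{s\geq s_0\sigma_1^{1-\tau}}|F_n(s)-F_n^*(s)|&\ \leq\ cu,\label{eq:upper}\\
\sup_{s\in\R}|F_n(s)-F_n^*(s)|&\ \leq\ cL^6u\label{eq:whole}
\end{align}
hold with probability at least $1-c\Psi_n(u)$.
\end{theorem}

\noindent\textbf{Remarks.} We have $\lambda>1$ and $\Psi_n(tr_n)\leq e^{-t^2}+t^{-\lambda}$, so the two suprema have expectations of order $r_n$ and $L^6r_n$. When $\nu=2$, the function $\Psi_n$ is the usual deviation bound for the sample variance of a single covariate.

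Theorem~\ref{thm:main} contains Theorem~1 of~\cite{LL}. Under the assumptions made there, we have $\nu=2$, $q=4+\delta$, $r_n=n^{-1/2}$, and $L^6\lesssim n^{\epsilon/4}$. Taking $u=n^{-1/2+3\epsilon/4}$ gives the bound $cn^{-1/2+\epsilon}$, with the smaller failure probability $cn^{-\delta/4-3\epsilon/2}$. If $L\lesssim1$, then the expected Kolmogorov distance is $\mathcal O(n^{-1/2})$.

The power of $L$ has not been optimized, but \eqref{eq:whole} cannot be free of the correlations. To see this, let $p=4^n$ and $X_{ij}=j^{-\beta}(\varepsilon_{i0}+\varepsilon_{ij}/\sqrt n)$, where the $\varepsilon_{ij}$ are independent random signs. Moment equivalence holds in every direction by Khintchine's inequality. With probability tending to 1, no truncation takes place, and every sign pattern occurs among the vectors $(\varepsilon_{ij})_{i\leq n}$, $1\leq j\leq p$. Then $\M_n\leq0$ is equivalent to $n^{-1/2}\sum_i\varepsilon_{i0}\leq-1$, while $\M_n^*\leq0$ is equivalent to $n^{-1/2}\sum_i(\xi_i-\bar\xi)\varepsilon_{i0}\leq-n^{-1}\sum_i|\xi_i-\bar\xi|$. Hence $F_n(0)\to\Phi(-1)$, whereas $F_n^*(0)\to\Phi(-\sqrt{2/\pi})$ in probability.\\

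The usual way to bound coverage error is to add the approximation error to the failure probability, which would not preserve the rate $r_n$. The next result avoids this loss, and holds for every correlation matrix.

\begin{theorem}\label{thm:cover}
Fix $\tau\in[0,1)$ and $\alpha\in(0,1)$, and let Assumption~\ref{A} hold. Then
\[
\big|\P(\M_n\leq\hat x_\alpha)-(1-\alpha/2)\big|\leq cr_n
\quad\text{and}\quad
\P\big(\mu_j\in\hat{\mathcal I}_j\text{ for all }j\big)\geq1-\alpha-cr_n.
\]
\end{theorem}

Our last result identifies the optimal accuracy for estimating $F_n$ as a function of the confidence level.

\begin{theorem}\label{thm:minimax}
Fix $\tau\in[0,1)$, $s_0>0$, and the constants in Assumption~\ref{A}, and let condition (iii) hold with $b_n=b_0$. There is a constant $c$ such that the following hold for all integers $1\leq g\leq n/c$.
\begin{enumerate}[label=(\alph*)]
\item Under conditions (i) and (ii), with probability at least $1-e^{-g}$, the function $F_{n,g}^*$ satisfies \eqref{eq:upper} and \eqref{eq:whole} in place of $F_n^*$, with $u=(g/n)^\kappa$.
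\item Let $p\geq2$, and let $C$ be large enough in terms of $(q,\beta)$. For every real-valued function $\hat F$ of the data, there is a distribution satisfying (i), (ii), and $\sigma_1\in[1,2]$ under which
\[
\P\big(|\hat F-F_n(1)|\geq(g/n)^\kappa/c\big)\geq e^{-cg}.
\]
When $\nu=2$, this distribution satisfies the inequality in (i) for all $v\in\R^p$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} With $g=1$, part (b) shows that the rate $n^{-\kappa}$ in Theorem~\ref{thm:main} is minimax optimal for every $q>2$ and both values of $\nu$. It applies to~\eqref{eq:whole} as well, since $L\leq2$ when $p=2$. In particular, the parametric rate is unattainable with fewer than four moments, and it is unattainable with any finite number of coordinate-wise moments alone.

\newpage
\appendix
\section*{\centering Supplementary Material}

After the preliminaries in Appendix~\ref{app:prelim}, Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main} from four components, which are developed in Appendices~\ref{app:BE}--\ref{app:mom}. Theorems~\ref{thm:cover} and~\ref{thm:minimax} are proved in Appendix~\ref{app:rest}, and background inequalities are collected in Appendix~\ref{app:back}.

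\section{Preliminaries}\label{app:prelim}

\noindent\textbf{Conventions.} By shifting and rescaling, we take $\mu=0$ and $\sigma_1=1$. We may assume that $n$ exceeds any fixed constant, since smaller values are handled by enlarging $c$. Coordinate indices are always understood to be at most $p$. The hold-out set is denoted by $X'$. We put $\gamma=\beta(1-\tau)$ and
\begin{equation}\label{eq:b0}
\chi=1\wedge\Big(\frac q2-1\Big),\qquad J_n=\lceil n^{2+6/\gamma}\rceil,\qquad b_0=\Big\lceil\frac{4(q+2+6/\gamma)}{\beta\wedge\chi}\Big\rceil.
\end{equation}

\noindent\textbf{Notation.} Let $\tilde U_j=\tilde X_j/\sigma_j$, $a_j=\hat\sigma_j/\sigma_j$, and $w_j=\sigma_j^{1-\tau}$. Then $w_1=1$ and
\begin{equation}\label{eq:decay}
w_j\leq C(l/j)^\gamma w_l\qquad\text{for }l\leq j.
\end{equation}
We have $\M_n=\max_jw_ja_j^{-\tau}S_j$ and $\M_n^*=\max_jw_ja_j^{-\tau}S_j^*$, where
\[
S_j=\frac1{\sqrt n}\sum_{i=1}^n\varphi_{a_j\sqrt n}(U_{ij}),\qquad
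S_j^*=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\big(\varphi_{a_j\sqrt n}(U_{ij}-\tilde U_j)-\bar\varphi_j/\sigma_j\big).
\]
Let $Z\sim N(0,R)$, and let $\tilde F$ be the distribution function of $\max_jw_jZ_j$. For a random vector $Y$ with at least $d$ entries, define
\[
\rho_d(Y)=\sup_{t\in\R^d}\big|\P(Y_j\leq t_j\text{ for all }j\leq d)-\P(Z_j\leq t_j\text{ for all }j\leq d)\big|.
\]
Since $\sup_t|\Phi(t/x)-\Phi(t)|\lesssim|x-1|$ for $x\in[\frac12,2]$, any numbers $x_j$ in this interval satisfy
\begin{equation}\label{eq:rescale}
\rho_d\big((x_jY_j)_j\big)\leq\rho_d(Y)+c\sum_{j\leq d}|x_j-1|.
\end{equation}

\noindent\textbf{Events and error terms.} For a constant $C_0$ chosen in Lemma~\ref{lem:events}, define
\begin{align*}
\cE_1&=\big\{a_j\in[\tfrac12,2]\text{ and }|\tilde U_j|\leq\sqrt n/4\text{ for all }j\leq J_n\big\}\cap\big\{a_j\leq j^{\beta/2}\text{ for all }j>J_n\big\},\\
\cE_2&=\big\{\textstyle\frac1n\sum_{i\leq n}(U_{ij}^2\wedge16n)\leq C_0\text{ for all }j\leq J_n\big\},\\
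\cE_3(d)&=\big\{|U_{ij}|\leq\sqrt n/4\text{ for all }i\leq n,\ j\leq d\big\}.
\end{align*}
Let $\Gamma_0=\max_j|a_j^\tau-1|/j$, which is 0 if $\tau=0$. For indices $j,k$ and a choice of sign, put $\Omega_i=U_{ij}\pm U_{ik}$ and $\varsigma=\|\Omega_1\|_{L^2}$, and let
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{j,k,\pm}\ \frac1{jk}\bigg(\Big|\frac1n\sum_{i=1}^n\Omega_i\Big|+\Big|\frac1n\sum_{i=1}^n\Big(\frac{\Omega_i^2}{\varsigma}-\varsigma\Big)\Big|\bigg).
\end{equation}
Choices with $\varsigma=0$ are omitted, as the corresponding $\Omega_i$ vanish almost surely.\\

\noindent\textbf{Two cases.} We prove \eqref{eq:upper} and \eqref{eq:whole} together. In \emph{Case A}, let $\cS=[s_0,\infty)$ and $\Lambda=1$. In \emph{Case B}, let $\cS=\R$ and $\Lambda=L$. Write $\|f\|_\cS=\sup_{s\in\cS}|f(s)|$. A number $u$ is called \emph{admissible} if $r_n\leq u<\Lambda^{-6}$. For larger $u$, a bound of $\Lambda^6u$ on a difference of probabilities is trivial.

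Because $\kappa\leq1-2/q<q/2-1$, we may fix $\eta\in(0,1/30]$ with $\kappa(1+3\eta)<q/2-1$. For admissible $u$, let
\[
D=D(u)=\lceil\Lambda u^{-\eta}\rceil\wedge p.
\]
The inequalities $D\leq2\Lambda u^{-\eta}$, $\Lambda\leq u^{-1/6}$, and $u\geq n^{-\kappa}$ give
\begin{equation}\label{eq:D}
D\leq2u^{-1/5}\leq2n^{1/10},\qquad D^{10}u^2\lesssim\Lambda^6u,\qquad D^3n^{1-q/2}\log^{q+6}n\lesssim\Lambda^3u.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By the triangle inequality, it suffices to show that
\begin{align}
\|F_n-\tilde F\|_\cS&\lesssim\Lambda^6r_n,\label{eq:G}\\
\P\big(\|F_n^*-\tilde F\|_\cS>c\Lambda^6u\big)&\lesssim\Psi_n(u)\qquad\text{for }u\geq r_n.\label{eq:B}
\end{align}
For~\eqref{eq:G}, we apply Proposition~\ref{prop:cond}(a) below with $u=r_n+\Gamma_0$ and average over $X'$. This yields the bound $\P(\cE_1^c)+c\Lambda^6(r_n+\E\Gamma_0)$, which is $\mathcal O(\Lambda^6r_n)$ by Lemmas~\ref{lem:events} and~\ref{lem:Gamma}.

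For~\eqref{eq:B}, we apply Proposition~\ref{prop:cond}(b) with a large constant multiple of $u$, which may be assumed admissible. By the same lemmas, the required event fails with probability at most $c\Psi_n(u)+cDn^{1-q/2}$. This is $\mathcal O(\Psi_n(u))$, because $D\leq2u^{-\lambda}$ and $\lambda\leq q/2$.\qed

\begin{proposition}\label{prop:cond}
Under the conditions of Theorem~\ref{thm:main}, the following hold almost surely, simultaneously for all admissible $u$.
\begin{enumerate}[label=(\alph*)]
\item On $\cE_1\cap\{\Gamma_0\leq u\}$, we have $\|\P(\M_n\leq\cdot\,|X')-\tilde F\|_\cS\lesssim\Lambda^6u$.
\item On $\cE_1\cap\cE_2\cap\cE_3(D)\cap\{\Gamma_0+\Gamma\leq u\}$, we have $\|F_n^*-\tilde F\|_\cS\lesssim\Lambda^6u$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Coordinate-wise tails.} Let $j\leq J_n$. On $\cE_1$, and conditionally on $X'$, the variable $S_j$ is a sum of independent terms bounded by 2, with total variance at most 1. Its mean is bounded in absolute value by $\sqrt n\,\E(|U_{1j}|1\{|U_{1j}|>\sqrt n/2\})\leq2$. So, Bernstein's inequality gives
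\begin{equation}\label{eq:tail}
\P(S_j\geq x\,|X')\leq ce^{-x/c}\qquad\text{for }x\geq0,
\end{equation}
and this remains true for a sum over any subset of the terms.

The conditional variance of $S_j^*$ is an empirical variance, and so it is at most the mean square deviation from $\varphi_{a_j\sqrt n}(-\tilde U_j)$. The function $\varphi_{a_j\sqrt n}$ is 1-Lipschitz and bounded by $2\sqrt n$. Hence this variance is at most $C_0$ on $\cE_1\cap\cE_2$, and $S_j^*$ satisfies~\eqref{eq:tail} conditionally on $X$.

\emph{Step 2: Discarding the coordinates $j>D$.} Suppose $D<p$, as otherwise this step is not needed. In Case A, let $l_*=1$ and $s_*=s_0$. In Case B, let $l_*=\lceil Lu^{-\eta/2}\rceil$ and $s_*=w_{l_*}$. In both cases, $l_*\leq D\leq2u^{-1/5}$ and $D/l_*\geq u^{-\eta/2}/2$, while~\eqref{eq:decay} gives $s_*/w_j\geq(j/l_*)^\gamma/c$ for $j\geq l_*$. Consequently,
\[
\sum_{j>D}e^{-s_*/(cw_j)}\ \leq\ l_*\int_{D/l_*}^\infty e^{-x^\gamma/c}\,dx\ \lesssim\ u.
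\]
For $j>J_n$, the event $\cE_1$ implies $w_ja_j^{1-\tau}\lesssim s_*n^\gamma j^{-\gamma/2}\leq s_*n^{-3}$. Since $|S_j|\leq na_j$ and $|S_j^*|\leq2a_j\sum_i|\xi_i|$, it follows that
\begin{equation}\label{eq:far}
\max_{j>J_n}w_ja_j^{-\tau}|S_j|\lesssim s_*n^{-2},\qquad \E\Big(\max_{j>J_n}w_ja_j^{-\tau}|S_j^*|\,\Big|X\Big)\lesssim s_*n^{-2}.
\end{equation}
No lower bound on $a_j$ is used here, which is the reason that densities are not needed.

It follows that, for each of $\M_n$, $\M_n^*$, and $\max_jw_jZ_j$, the part of the maximum with $j>D$ exceeds $s_*$ with conditional probability $\mathcal O(u)$. Thus, for $s\geq s_*$, we may restrict all three maxima to $j\leq D$. In Case B, we have $L<l_*\leq p\wedge n$, and so Lemma~\ref{lem:lower} gives $\tilde F(s_*)\leq e^{-\log^2(l_*)/c}\lesssim u$. By monotonicity, the error at any $s<s_*$ is then at most $cu$ plus the error at $s_*$.

\emph{Step 3: Part (a).} By Lemma~\ref{lem:events} and~\eqref{eq:D}, we have $\P(\cE_3(D)^c|X')\lesssim\Lambda^3u$. On $\cE_1\cap\cE_3(D)$, there is no truncation in $S_1,\dots,S_D$. It is therefore enough to apply Proposition~\ref{prop:local}, conditionally on $X'$, to the vectors $\zeta_i=(a_j^{-\tau}U_{ij})_{j\leq D}$. Its hypothesis holds because Proposition~\ref{prop:BE} and~\eqref{eq:rescale} give
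\[
\rho_d\Big(k^{-1/2}\sum_{i\leq k}\zeta_i\Big)\lesssim d^{5/2}k^{-\kappa}+d^2\Gamma_0\lesssim d^4u\sqrt{n/k}\qquad\text{for }d\leq D,\ k\leq n.
\]

\emph{Step 4: Part (b).} There is no truncation in $S_1^*,\dots,S_D^*$ on the stated event. For $j,k\leq D$, the conditional standard deviation of $S_j^*\pm S_k^*$ is thus the empirical standard deviation of the variables $\Omega_i$ in~\eqref{eq:Gamma}. It differs from $(\frac1n\sum_i\Omega_i^2)^{1/2}$ by at most $|\frac1n\sum_i\Omega_i|$. Since $|x-\varsigma|\leq|x^2/\varsigma-\varsigma|$ for $x\geq0$, it differs from $\varsigma$ by at most $jk\Gamma$.

Let $Y=(a_j^{-\tau}S_j^*)_{j\leq D}$. Conditionally on $X$, Proposition~\ref{prop:comp} and~\eqref{eq:rescale} now give $\rho_d(Y)\lesssim d^4u$ for all $d\leq D$. Also, the entries of $Y$ have bounded conditional $L^q$ norms by Step 1. Normalized sums of independent copies of $Y$ have the same conditional law as $Y$, so Proposition~\ref{prop:local} applied to such copies completes the proof.
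\end{proof}

\section{Gaussian approximation}\label{app:BE}

\begin{proposition}\label{prop:BE}
If Assumption~\ref{A}(i) holds, then for all $n\geq1$ and $d\leq p$,
\[
\rho_d\Big(n^{-1/2}\sum_{i=1}^nU_i\Big)\leq c\,d^{5/2}n^{-\kappa},
\]
where $c$ depends only on $(C,q)$.
\end{proposition}

\begin{proof}
The idea is that every third derivative of a smoothed orthant can be bounded by a product of three factors, of which one involves a single covariate and one involves a pair. Only the last factor involves an arbitrary direction, and two moments are enough to control it.

\emph{Step 1: Smoothing and replacement.} Let $r\leq d$ be the rank of $R(d)$. There are i.i.d.\ centered isotropic vectors $V,V_1,\dots,V_n\in\R^r$ and unit vectors $v_j$ such that $U_{ij}=\langle v_j,V_i\rangle$ almost surely for $j\leq d$. If $v_k\neq\pm v_j$, let $v_{jk}$ be the unit vector in the direction of $v_k-\langle v_k,v_j\rangle v_j$. Sums over $k$ will run over such indices only. We abbreviate $x[j]=\langle v_j,x\rangle$ and $x[jk]=\langle v_{jk},x\rangle$. Then
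\begin{equation}\label{eq:mom}
\E\|V\|_2^2\leq d,\qquad\|V[j]\|_{L^q}\lesssim1,\qquad\text{and, if $\nu=2$,}\quad\|V[jk]\|_{L^q}\lesssim1.
\end{equation}
The last bound holds because $V[jk]$ is a unit-variance combination of two covariates. The same bounds hold for an independent vector $G\sim N(0,I_r)$.

Fix $t\in\R^d$, let $A=\{x:x[j]\leq t_j\text{ for all }j\leq d\}$, and put
\[
f_h(x)=\P(x+hG\in A),\qquad W_i=\frac1{\sqrt n}\sum_{l<i}V_l,\qquad h_i=\sqrt{\frac{n-i+1}n}.
\]
By Lemma~\ref{lem:esseen},
\[
|\P(W_{n+1}\in A)-\E f_{h_n}(W_{n+1})|\leq\sum_j\P\big(|W_{n+1}[j]-t_j|\leq h_n|G[j]|\big)\lesssim dn^{-1/2},
\]
and likewise for a standard Gaussian vector in place of $W_{n+1}$. Letting $H_i(y)=\E f_{h_i}(W_i+y)$, we have the telescoping identity
\[
\E f_{h_n}(W_{n+1})-\E f_{h_n}(G)=\sum_{i=1}^n\big(\E H_i(V/\sqrt n)-\E H_i(G/\sqrt n)\big).
\]
Define $\Theta_{i,m}(z)=\sup_y|\partial_z^mH_i(y)|$, where $\partial_z=\langle z,\nabla\rangle$. The remainder in the second-order Taylor expansion of $H_i(z)$ about 0 is at most $\Theta_{i,2}(z)\wedge\Theta_{i,3}(z)$. Since $V$ and $G$ have the same first two moments, it remains to prove
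\begin{equation}\label{eq:goal}
\sum_{i=1}^n\E\big(\Theta_{i,2}\wedge\Theta_{i,3}\big)(V/\sqrt n)\lesssim d^{5/2}n^{-\kappa}.
\end{equation}
The argument $V/\sqrt n$ will enter only through~\eqref{eq:mom}, so the same proof covers $G/\sqrt n$.

\emph{Step 2: Derivatives and their averages.} Fix $i$, and write $h=h_i$, $W=W_i$, and $\phi_h(x)=\phi(x/h)/h$. Applying Lemma~\ref{lem:facet} twice gives
\begin{equation}\label{eq:der}
\begin{split}
\partial_zf_h(x)&=-\sum_jz[j]\,\phi_h(t_j-x[j])\,g_j(x),\\
\partial_zg_j(x)&=-\sum_kz[jk]\,\phi_h(t_{jk}-x[jk])\,g_{jk}(x)
\end{split}
\end{equation}
for some numbers $t_{jk}$. Here $g_j$ is constant in the direction $v_j$. Each of $g_j$ and $g_{jk}$ has the form $g(x)=\P(x+hG\in A')$ for some set $A'$, and hence satisfies $|\partial_z^mg|\lesssim(\|z\|_2/h)^m$ for $m\leq2$.

For $0\leq m,m'\leq3$, we claim that, uniformly in $x,x'\in\R$,
\begin{align}
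\E|\phi_h^{(m)}(x-W[j])|&\lesssim h^{-m},\label{eq:1d}\\
\E|\phi_h^{(m)}(x-W[j])\,\phi_h^{(m')}(x'-W[jk])|&\lesssim h^{-m-m'}\qquad\text{if }\nu=2.\label{eq:2d}
\end{align}
If $i\leq n/2+1$, then $h\asymp1$ and both bounds are immediate. Otherwise, partition the line into intervals of length $h$. The suprema of $|\phi_h^{(m)}|$ over these intervals have a sum of order $h^{-m-1}$. By Lemma~\ref{lem:esseen}, the variable $W[j]$ lies in any such interval with probability $\mathcal O(h)$. When $\nu=2$, the pair $(W[j],W[jk])$ lies in any square of side $h$ with probability $\mathcal O(h^2)$, because $v_j$ and $v_{jk}$ are orthonormal. This proves the claim.

\emph{Step 3: The case $\nu=1$.} The first line of~\eqref{eq:der} and~\eqref{eq:1d} give
\[
\Theta_{i,m}(z)\lesssim(\|z\|_2/h)^{m-1}\sum_j|z[j]|\qquad\text{for }m=2,3.
\]
Let $\theta=2\kappa=1-2/q$, and bound the minimum in~\eqref{eq:goal} by $\Theta_{i,2}^{1-\theta}\Theta_{i,3}^\theta$. Since $1/q+(1+\theta)/2=1$, H\"older's inequality yields $\E(|V[j]|\|V\|_2^{1+\theta})\lesssim d$. The $i$th term of~\eqref{eq:goal} is thus $\mathcal O(d^2n^{-1-\kappa}h_i^{-1-\theta})$. This suffices, because $\sum_ih_i^{-1-\theta}\lesssim n$ when $\theta<1$.

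\emph{Step 4: The case $\nu=2$ and $q<4$.} By~\eqref{eq:der},
\[
\partial_z^2f_h=\sum_jz[j]^2\psi_j+\sum_{j,k}z[j]z[jk]\psi_{jk},
\]
where
\[
\psi_j(x)=\phi_h'(t_j-x[j])g_j(x),\qquad\psi_{jk}(x)=\phi_h(t_j-x[j])\phi_h(t_{jk}-x[jk])g_{jk}(x).
\]
Put $Q_j(z)=|z[j]|+\sum_k|z[jk]|$ and $Q(z)=\sum_j|z[j]|Q_j(z)$, so that $\|Q_j(V)\|_{L^q}\lesssim d$ and $\|Q(V)\|_{L^{q/2}}\lesssim d^2$. With all functions evaluated at $W+y$, the bounds \eqref{eq:1d} and~\eqref{eq:2d} give
\[
\E|\psi_j|\lesssim1/h,\qquad\E|\psi_{jk}|\lesssim1,\qquad\E|\partial_z\psi_{jk}|\lesssim\|z\|_2/h.
\]
Moreover, $\partial_z\psi_j(x)=z[j]\partial_{v_j}\psi_j(x)+\phi_h'(t_j-x[j])\partial_zg_j(x)$, and by~\eqref{eq:der} and~\eqref{eq:2d}, the last term has absolute mean $\mathcal O(Q_j(z)/h)$. Therefore,
\begin{equation}\label{eq:Theta}
\Theta_{i,2}(z)\lesssim\frac{Q(z)}h,\qquad\Theta_{i,3}(z)\lesssim\frac{Q(z)\|z\|_2}h+B_i\sum_j|z[j]|^3,
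\end{equation}
where $B_i=\max_j\sup_y|\E\,\partial_{v_j}\psi_j(W_i+y)|$. These bounds hold for every $q>2$.

Since $\partial_{v_j}\psi_j(x)=-\phi_h''(t_j-x[j])g_j(x)$, we have $B_i\lesssim h^{-2}$, and so $\Theta_{i,3}(z)\lesssim Q(z)\|z\|_2/h^2$. For $q<4$, let $\theta=2\kappa=2-4/q<1$. Because $2/q+\theta/2=1$, we have $\E(Q(V)\|V\|_2^\theta)\lesssim d^{5/2}$. As in Step 3, the $i$th term of~\eqref{eq:goal} is $\mathcal O(d^{5/2}n^{-1-\kappa}h_i^{-1-\theta})$, which suffices.

\emph{Step 5: The case $\nu=2$ and $q\geq4$.} The bound $B_i\lesssim h^{-2}$ would now lose a logarithm. We improve it to
\begin{equation}\label{eq:Bi}
B_i\lesssim h^{-1}+d^{3/2}n^{-1/2}h^{-3}
\end{equation}
with an approximate Stein identity. We may assume $i>n/2+1$, since otherwise $h\asymp1$. Let $K(y)=\E\psi_j(W_i+y)$. The second line of~\eqref{eq:der} gives $|\partial_z^2g_j|\lesssim Q_j(z)\|z\|_2/h^2$ pointwise. Expanding $\partial_z^2\psi_j$ by the product rule and using~\eqref{eq:1d}, we obtain
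\[
\sup_y|\partial_z^2K(y)|\lesssim h^{-3}Q_j(z)\|z\|_2.
\]
Also, $\E V[j]=0$, $\E(V[j]V)=v_j$, and $\E(|V[j]|Q_j(V)\|V\|_2)\lesssim d^{3/2}$, where the last bound uses H\"older's inequality with exponents $(4,4,2)$. Exchangeability and Taylor expansion then give
\begin{align*}
\E\big(W_{i+1}[j]\,\psi_j(W_{i+1}+y)\big)&=\frac i{\sqrt n}\E\big(V[j]\,K(y+V/\sqrt n)\big)\\
&=\frac in\,\partial_{v_j}K(y)+\mathcal O(d^{3/2}n^{-1/2}h^{-3}).
\end{align*}
To bound the left side, split $W_{i+1}[j]=T+T'$ into independent sums with at least $n/4$ terms each. Its absolute value is at most $\sup_x\E\big((|T|+|T'|)|\phi_h'(x-T-T')|\big)$. For the term with $|T|$, condition on $T$ and apply the proof of~\eqref{eq:1d} to $T'$. The other term is symmetric. As $\E|T|$ and $\E|T'|$ are at most 1, the left side is $\mathcal O(1/h)$, and~\eqref{eq:Bi} follows.

Finally, $\E(Q(V)\|V\|_2)\lesssim d^{5/2}$ and $\sum_j\E|V[j]|^3\lesssim d$. So, by~\eqref{eq:Theta} and~\eqref{eq:Bi},
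\[
\sum_i\E\Theta_{i,3}(V/\sqrt n)\lesssim\frac{d^{5/2}}{n^{3/2}}\sum_i\big(h_i^{-1}+n^{-1/2}h_i^{-3}\big)\lesssim\frac{d^{5/2}}{\sqrt n},
\]
where we have used $\sum_ih_i^{-1}\leq2n$ and $\sum_ih_i^{-3}\leq3n^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:facet}
Let $A=\{x:x[j]\leq t_j\text{ for all }j\leq d\}$ for arbitrary unit vectors $v_j$, and let $f_h(x)=\P(x+hG\in A)$. Then the first line of~\eqref{eq:der} holds with $g_j(x)=\P(x+hG\in A_j)$, where $A_j$ is either empty or of the form $\{x:x[jk]\leq t_{jk}\text{ for all }k\text{ with }v_k\neq\pm v_j\}$.
\end{lemma}

\begin{proof}
If $A$ has empty interior, take all $A_j$ to be empty. Among constraints with the same normal vector, keep a single most restrictive one, and take $A_j$ to be empty for the others. For the remaining $j$, let $A_j=(A\cap\{x[j]=t_j\})+\R v_j$. On the hyperplane $x[j]=t_j$, the constraint $x[k]\leq t_k$ is an upper bound on $x[jk]$ if $v_k\neq\pm v_j$, and is either vacuous or impossible otherwise. Thus $A_j$ has the stated form.

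By the divergence theorem, $-\partial_zf_h(x)$ is the sum over these $j$ of $z[j]$ times the surface integral of the $N(x,h^2I_r)$ density over the $j$th face. Factoring the density along $v_j$ and its orthogonal complement shows that this integral equals $\phi_h(t_j-x[j])g_j(x)$.
\end{proof}

\section{Gaussian comparison}\label{app:comp}

The next result measures the absolute error in the standard deviations of sums and differences. It may be compared with~\cite[Theorem 2.2]{LM}, which uses the relative error in their variances.

\begin{proposition}\label{prop:comp}
Let $Y$ be a centered Gaussian vector such that
\[
\big|\|Y_j\pm Y_k\|_{L^2}-\|Z_j\pm Z_k\|_{L^2}\big|\leq\Delta
\]
for all $j,k\leq d$ and both signs. Then $\rho_d(Y)\lesssim d^2\Delta$.
\end{proposition}

\begin{proof}
We may assume $\Delta\leq1$. Taking $j=k$ gives $|\|Y_j\|_{L^2}-1|\leq\Delta/2$. Standardizing the entries of $Y$ therefore at most doubles $\Delta$, and costs $\mathcal O(d\Delta)$ by~\eqref{eq:rescale}. For two standardized variables with correlation $\cos\vartheta$, where $\vartheta\in[0,\pi]$, the standard deviations of the sum and difference form the point $2(\cos(\vartheta/2),\sin(\vartheta/2))$. So the angles $\vartheta$ for $(Y_j,Y_k)$ and $(Z_j,Z_k)$ differ by $\mathcal O(\Delta)$, and Lemma~\ref{lem:LS} gives the result.
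\end{proof}

\section{Localization}\label{app:local}

\begin{proposition}\label{prop:local}
Let Assumption~\ref{A}(ii) hold, let $u$ be admissible, and let $\zeta_1,\dots,\zeta_n\in\R^D$ be i.i.d.\ and centered. Suppose that $\max_j\|\zeta_{1j}\|_{L^q}\lesssim1$ and
\[
\rho_d\Big(k^{-1/2}\sum_{i\leq k}\zeta_i\Big)\lesssim d^4u\sqrt{n/k}\qquad\text{for all }d\leq D,\ k\leq n.
\]
Then
\[
\sup_{s\in\cS}\Big|\P\Big(\max_{j\leq D}\frac{w_j}{\sqrt n}\sum_{i\leq n}\zeta_{ij}\leq s\Big)-\P\Big(\max_{j\leq D}w_jZ_j\leq s\Big)\Big|\lesssim\Lambda^6u.
\]
\end{proposition}

The proof uses the following terminology. Given $t,t'\in[-\infty,\infty]^d$, we call the set $A=\{x\leq t\}\setminus\{x\leq t'\}\subset\R^d$ a \emph{shell}, and we put $A^h=\{x\leq t+h\}\setminus\{x\leq t'-h\}$ for $h\geq0$. The indicator of a shell is a difference of two orthant indicators. Also, $A^{h+h'}$ contains every point within $\ell_\infty$-distance $h'$ of a point of $A^h$. For a longer vector, membership in a shell refers to its first $d$ entries.

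\begin{proof}
Fix $s\in\cS$, and let $t_j=s/w_j$. In Case A, let $l=1$. In Case B, let $l$ be the largest $j\leq D$ with $w_j\geq s$, or 1 if there is no such $j$. We have
\begin{equation}\label{eq:tj}
t_j\geq(j/l)^\gamma/c\qquad\text{for }l<j\leq D,
\end{equation}
which follows from~\eqref{eq:decay} and either $s\geq s_0$ or $s>w_{l+1}$. Next, the probability $\pp=\P(Z_j\leq t_j+1\text{ for all }j\leq l)$ satisfies
\begin{equation}\label{eq:pl}
l^6\sqrt{\pp}\lesssim\Lambda^6.
\end{equation}
This is clear if $l\leq\Lambda$. Otherwise, we are in Case B with $L<l\leq p\wedge n$ and $t_1,\dots,t_l\leq1$, and it follows from Lemma~\ref{lem:lower}.

Let $d_m=(2^ml)\wedge D$ for $m=0,1,\dots$, stopping when $D$ is first reached. Define the shells $A_m\subset\R^{d_m}$ by $A_0=\{x_j\leq t_j\text{ for all }j\leq l\}$, and
\[
A_m=\{x_j\leq t_j\text{ for all }j\leq d_{m-1}\}\setminus\{x_j\leq t_j\text{ for all }d_{m-1}<j\leq d_m\},\qquad m\geq1.
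\]
Unconstrained coordinates are given the threshold $+\infty$, and $t'=-\infty$ for $A_0$. The indicator of $\{\max_{j\leq D}w_jx_j\leq s\}$ equals $1_{A_0}-\sum_{m\geq1}1_{A_m}$.

We have $\P(Z\in A_m^1)\leq\pp$ for all $m$. For $m\geq1$, a union bound with~\eqref{eq:tj} also gives $\P(Z\in A_m^1)\lesssim d_m\exp(-2^{m\gamma}/c)$. Taking the geometric mean,
\[
\P(Z\in A_m^1)\lesssim\sqrt{\pp\,d_m}\,\exp(-2^{m\gamma}/c)\qquad\text{for all }m\geq0.
\]
Now apply Lemma~\ref{lem:shell} to each $A_m$ with $\rho=cd_m^4u$. The total error is at most a constant times
\[
u\,l^6\sqrt{\pp}\sum_m2^{6m}e^{-2^{m\gamma}/c}+u\sum_md_m^4e^{-d_m/c}+D^{10}u^2+D^3n^{1-q/2}\log^{q+6}n.
\]
This is $\mathcal O(\Lambda^6u)$ by~\eqref{eq:pl} and~\eqref{eq:D}.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $d\leq\sqrt n$, and let $\zeta_1,\dots,\zeta_n\in\R^d$ be i.i.d.\ and centered, with $\max_j\|\zeta_{1j}\|_{L^q}\lesssim1$. Suppose that $\rho_d(k^{-1/2}\sum_{i\leq k}\zeta_i)\leq\rho\sqrt{n/k}$ for all $k\leq n$. Then every shell $A$ satisfies
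\begin{multline*}
\Big|\P\Big(n^{-1/2}\sum_{i\leq n}\zeta_i\in A\Big)-\P(Z\in A)\Big|\\
\lesssim d^{3/2}\rho\,\P(Z\in A^1)+\rho e^{-d/c}+d^2\rho^2+d^3n^{1-q/2}\log^{q+6}n.
\end{multline*}
\end{lemma}

\begin{proof}
We may assume $\rho\leq1$. Let $T_k=n^{-1/2}\sum_{i\leq k}\zeta_i$, let $G_k\sim N(0,(k/n)R(d))$, and define
\[
\delta_k(y)=\P(y+T_k\in A)-\P(y+G_k\in A).
\]
The hypothesis gives $|\delta_k(y)|\leq2\rho\sqrt{n/k}$, and the same holds with $A^1$ in place of $A$. We first show that $\delta_k(y)$ is much smaller when $y$ is far from $A$, by repeatedly halving $k$.

Let $\bar m$ be the smallest integer with $2^{\bar m}\geq\log^4n$. For $m\geq0$, put
\[
N_m=2^md,\qquad\mathcal K_m=\{\lfloor n/N_m\rfloor,\lceil n/N_m\rceil\},\qquad h_m=2^{-1-m/4}.
\]
Since $N_{\bar m}\leq n$ for large $n$, every $k\in\mathcal K_m$ with $m\leq\bar m$ satisfies $k\asymp n/N_m$. For such $k$, Lemma~\ref{lem:FN} shows that each of $\|T_k\|_\infty$ and $\|G_k\|_\infty$ exceeds $h_m-h_{m+1}$ with probability at most
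\[
\varepsilon_m=cd\big(\exp(-2^{m/2}d/c)+2^{mq/4}n^{1-q/2}\big).
\]
Let $\Delta_m=\sup\{|\delta_k(y)|:k\in\mathcal K_m,\ y\notin A^{h_m}\}$, and note that $\Delta_{\bar m}\leq\varepsilon_{\bar m}$. For $m<\bar m$, each $k\in\mathcal K_m$ is a sum $k'+k''$ of elements of $\mathcal K_{m+1}$, and
\[
\delta_k(y)=\E\delta_{k'}(y+T_{k''})+\E\delta_{k''}(y+G_{k'}).
\]
If $y\notin A^{h_m}$, then each argument on the right lies outside $A^{h_{m+1}}$, except with probability at most $\varepsilon_{m+1}$. Hence $\Delta_m\leq2\Delta_{m+1}+c\rho N_m^{1/2}\varepsilon_{m+1}$, and iteration yields
\begin{equation}\label{eq:iterate}
d\Delta_0\leq N_{\bar m}\varepsilon_{\bar m}+c\rho\sum_{m\leq\bar m}N_m^{3/2}\varepsilon_m\lesssim\rho e^{-d/c}+d^3n^{1-q/2}\log^{q+6}n.
\end{equation}

Next, write $n=k_1+\cdots+k_d$ with $k_b\in\mathcal K_0$, and replace one block at a time by a Gaussian vector. This gives $\delta_n(0)=\sum_{b\leq d}\E\delta_{k_b}(Y_b)$, where $Y_b$ is the sum of $T_{k_1+\cdots+k_{b-1}}$ and an independent $G_{k_{b+1}+\cdots+k_d}$. Therefore,
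\[
|\delta_n(0)|\leq d\Delta_0+c\rho\sqrt d\,\sum_{b\leq d}\P(Y_b\in A^{1/2}).
\]
Adding an independent $G_{k_b}$, we find
\[
\P(Y_b\in A^{1/2})\leq\P(Y_b+G_{k_b}\in A^1)+\varepsilon_0\leq\P(Z\in A^1)+c\rho\sqrt d+\varepsilon_0.
\]
The last step applies the hypothesis to the non-Gaussian part of $Y_b$, which is either absent or has at least $\lfloor n/d\rfloor$ terms. The resulting term $\rho d^{3/2}\varepsilon_0$ is already bounded in~\eqref{eq:iterate}, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
If $L<l\leq p\wedge n$, then $\P(\max_{j\leq l}Z_j\leq2)\leq\exp(-\log^2(l)/c)$.
\end{lemma}

\begin{proof}
Choose $k\leq l$ with $k/\|R(k)\|_{\op}=\mathtt r(l)>\log^2l$. The mean of $\frac1k\sum_{j\leq k}(Z_j-2)_+$ is a positive absolute constant. This variable is a Lipschitz function of a standard Gaussian vector with constant $(\|R(k)\|_{\op}/k)^{1/2}$, and it vanishes on the stated event. The result follows from Gaussian concentration.
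\end{proof}

\section{Results on median-of-means estimators and sample moments}\label{app:mom}

We will use the following fact: if $b$ independent events each have probability at most $\pp$, then
\begin{equation}\label{eq:major}
\P(\text{at least half of them occur})\leq(4\pp)^{b/2}.
\end{equation}
For a given $j$, let $\bar v$ denote one blockwise variance estimate divided by $\sigma_j^2$. It is an average of $\ell_n/2$ independent copies of $\frac12(U_{1j}-U_{2j})^2$, a variable with mean 1 and bounded $L^{q/2}$ norm. Note that $\ell_n\gtrsim n/\log n$.

\begin{lemma}\label{lem:events}
Under Assumption~\ref{A}, there is a constant $C_0$ such that $\P(\cE_1^c)+\P(\cE_2^c)\lesssim n^{-q}$. Also, $\P(\cE_3(d)^c)\lesssim dn^{1-q/2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:FN} gives $\P(|\bar v-1|>1/2)\lesssim\ell_n^{-\chi}$. A standardized block mean exceeds $\sqrt n/4$ in absolute value with probability at most $16/n$. Both probabilities are at most $n^{-\chi/2}/4$ for large $n$. Also, $\P(\bar v>j^\beta)\leq j^{-\beta}\leq j^{-\beta/2}/4$ for $j>J_n$. By~\eqref{eq:major} and~\eqref{eq:b0},
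\[
\P(\cE_1^c)\leq2J_nn^{-\chi b_n/4}+\sum_{j>J_n}j^{-\beta b_n/4}\lesssim n^{-q}.
\]
For $\cE_2$, the variables $Y_i=(U_{ij}^2/n)\wedge16$ satisfy $\sum_i\E Y_i\leq1$ and $\sum_i\E Y_i^2\lesssim n^{-\chi}$. Bennett's inequality gives $\P(\sum_iY_i>1+x)\leq(cn^{-\chi}/x)^{x/16}$, so a large fixed $x$ allows a union bound over $j\leq J_n$. The last assertion follows from Markov's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:Gamma}
Under Assumption~\ref{A}, we have $\P(\Gamma_0+\Gamma>cu)\lesssim\Psi_n(u)$ for all $u\geq r_n$. Consequently, $\|\Gamma_0+\Gamma\|_{L^{\lambda'}}\lesssim r_n$ for any fixed $\lambda'\in[1,\lambda)$. Both statements remain true if the sums in~\eqref{eq:Gamma} are restricted to a non-random subset of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
In~\eqref{eq:Gamma}, we have $\|\Omega_1\|_{L^q}\leq2C$ and $\|\Omega_1/\varsigma\|_{L^2}=1$, and when $\nu=2$ we also have $\|\Omega_1/\varsigma\|_{L^q}\leq C$. In either case, H\"older's inequality gives $\|\Omega_1^2/\varsigma\|_{L^\lambda}\lesssim1$. Lemma~\ref{lem:FN} and a union bound then imply
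\[
\P(\Gamma>cu)\lesssim\sum_{j,k\geq1}\Psi_n(jku)\lesssim\Psi_n(u),
\]
since $nu^2\geq1$ and $\lambda>1$. The same holds for restricted sums.

For $\Gamma_0$, we may assume $\tau>0$. We will show that there are constants $c_1\geq1$ and $c$ such that
\begin{equation}\label{eq:momdev}
\P(|a_j^2-1|>c_1u)\lesssim e^{-nu^2/c}+n(nu)^{-q/2}\qquad\text{for }u\geq cr_n.
\end{equation}
This suffices, because $|a_j^\tau-1|\leq|a_j^2-1|$ and $\lambda\leq q/2$, so that we may replace $u$ by a large constant multiple of $ju$ and sum over $j$.

Write $\ell=\ell_n$, $b=b_n$, and $\kappa'=\frac12\wedge(1-\frac2q)$. Lemma~\ref{lem:FN} gives
\[
\P(|\bar v-1|>c_1u)\leq c_2\big(e^{-\ell u^2}+\ell(\ell u)^{-q/2}\big).
\]
Suppose first that $u\geq K\ell^{-\kappa'}$, where $K$ is a constant large enough to ensure $8c_2e^{-\ell u^2}\leq e^{-\ell u^2/2}$ and $8c_2\ell(\ell u)^{-q/2}\leq1/4$. By~\eqref{eq:major},
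\[
\P(|a_j^2-1|>c_1u)\leq e^{-b\ell u^2/4}+c2^{-b}\ell(\ell u)^{-q/2}.
\]
This implies~\eqref{eq:momdev}, since $b\ell\asymp n$ and $2^{-b}b^{q/2-1}\lesssim1$. If $q\leq4$, then $r_n\gtrsim\ell^{-\kappa'}$, and there is nothing left to prove.

It remains to treat $q>4$ and $n^{-1/2}\leq u\leq K\ell^{-1/2}$. The variance of $\frac12(U_{1j}-U_{2j})^2$ equals $(\E U_{1j}^4+1)/2\asymp1$. So, the univariate Berry-Esseen theorem with $(q/2)\wedge3$ moments gives, for either sign,
\[
\P\big(\pm(\bar v-1)>u\big)\leq\tfrac12-u\sqrt\ell/c+c\ell^{-((q/4-1)\wedge1/2)}.
\]
The last term is negligible compared with $u\sqrt\ell\gtrsim(\log n)^{-1/2}$. Hoeffding's inequality across blocks now yields $\P(|a_j^2-1|>u)\leq2e^{-b\ell u^2/c}$, proving~\eqref{eq:momdev}. The moment bound follows by integrating $\Psi_n(tr_n)\leq e^{-t^2}+t^{-\lambda}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:minimax}}\label{app:rest}

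\noindent\textbf{Proof of Theorem~\ref{thm:cover}.} Let $\pp=1-\alpha/2$, let $x_0$ be the $\pp$-quantile of the continuous function $\tilde F$, and work in Case A with $s_0=\Phi^{-1}(\pp)/2$. Since $\tilde F\leq\Phi$, we have $x_0\geq2s_0$. By~\eqref{eq:decay} and a union bound, there is a constant $x_1\geq x_0+1$ with $\tilde F(x_1)\geq(1+\pp)/2$. Gaussian measures are log-concave, so $\log\tilde F$ is concave. Its chord over $[x_0,x_1]$ has slope at least $1/c$, which gives
\[
\tilde F(x_0-h)\leq\pp-h/c,\qquad\tilde F(x_0+h)\geq\pp+h/c\qquad\text{for }0\leq h\leq1.
\]
Put $\hat u=r_n+\Gamma_0+\Gamma$ and $\cE=\cE_1\cap\cE_2\cap\cE_3(D(r_n))\cap\{\hat u\leq c_3\}$, where $c_3>0$ is a small constant. Lemmas~\ref{lem:events} and~\ref{lem:Gamma} together with~\eqref{eq:D} give $\P(\cE^c)\lesssim r_n$. On $\cE$, Proposition~\ref{prop:cond}(b) applies with $u=\hat u$, and so $|\hat x_\alpha-x_0|\leq c\hat u\leq s_0$.

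In view of~\eqref{eq:G}, it remains to bound the probability that $\cE$ occurs and $\M_n$ lies between $x_0$ and $\hat x_\alpha$. In that case $\M_n\geq s_0$, and by~\eqref{eq:far}, some $j\leq J_n$ satisfies
\[
|S_j-a_j^\tau x_0/w_j|\leq c\hat u/w_j\qquad\text{and}\qquad S_j\geq s_0/(2w_j).
\]
Divide $\{1,\dots,n\}$ into three parts, each of size at least $n/4$. Let $S_j^{(m)}$ and $\hat u^{(m)}$ be obtained by restricting the sums in $S_j$ and $\Gamma$ to the $m$th part. There must be indices $m$ and $m'$, possibly equal, with $\hat u\leq3\hat u^{(m)}$ and $S_j^{(m')}\geq s_0/(6w_j)$.

For each fixed $(j,m,m')$, choose a part different from $m$ and $m'$, and condition on all observations outside it. On $\cE_1$, the variables $\varphi_{a_j\sqrt n}(U_{ij})$ have bounded $L^q$ norms and variances in $[\frac12,1]$ for large $n$. So Lemma~\ref{lem:esseen} applies to the chosen part after standardization, and the probability in question is at most a constant times
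\[
\sum_{j\leq J_n}\sum_{m,m'}\frac1{w_j}\E\Big(\hat u^{(m)}\,1_{\cE_1}1\big\{S_j^{(m')}\geq s_0/(6w_j)\big\}\Big)
\lesssim r_n\sum_j\frac{e^{-1/(cw_j)}}{w_j}\lesssim r_n.
\]
Here we have used H\"older's inequality with Lemma~\ref{lem:Gamma} and~\eqref{eq:tail}, followed by~\eqref{eq:decay}. This proves the first assertion. Negating the data does not change $F_n^*$, so the second assertion follows by applying the first one to the negated data and taking a union bound.\qed\\

\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(a).} If $n/g$ exceeds a large constant, then each group satisfies Assumption~\ref{A} with $2C$ in place of $C$. It has the same $\tilde F$, and its value of $L$ is no larger. By~\eqref{eq:B}, its bootstrap distribution is within $c\Lambda^6(g/n)^\kappa$ of $\tilde F$ on $\cS$, in both cases at once, except with probability at most $e^{-2}/4$. By~\eqref{eq:major}, more than half of the groups have this property with probability at least $1-e^{-g}$. The pointwise median then has it too, and~\eqref{eq:G} completes the proof.\qed\\

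\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(b).} We use two-point constructions of the kind familiar from robust mean estimation~\cite{DLLO}. In this proof $\sigma_1$ is not normalized, and $\tilde F$ is the distribution function of $\max_j\sigma_j^{1-\tau}Z_j$. Let $h=Kg/n$ for a constant $K$ to be chosen. The restriction $g\leq n/c$ lets us assume that $h$ is small.

Let $G\sim N(0,1)$ and $Y$ be independent. Under $P_0$, let $Y=0$. Under $P_1$, let $Y$ be centered normal with variance $\sqrt h$ if $\nu=2$ and $q\geq4$. In all other cases, let $Y$ take each of the values $\pm h^{-1/q}$ with probability $h/2$, and the value 0 otherwise. In every case $\|Y\|_{L^q}\lesssim1$.

If $\nu=2$, let $X_{1j}=j^{-\beta}(G+Y)$ for all $j$. Then $\tilde F(1)=\Phi(\sigma_1^{\tau-1})$, where $\sigma_1^2$ equals 1 under $P_0$ and $1+h^\kappa$ under $P_1$.

If $\nu=1$, let $X_{11}=G+Y$, $X_{12}=G-Y$, and $X_{1j}=j^{-\beta}X_{11}$ for $j\geq3$. Under $P_0$, we have $\tilde F(1)=\Phi(1)$. Under $P_1$, we have $\|Y\|_{L^2}=h^\kappa$, and so
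\[
\tilde F(1)=\E\Phi\big((1+h^{2\kappa})^{\tau/2}-h^\kappa|G|\big)=\Phi(1)-\sqrt{2/\pi}\,\phi(1)h^\kappa+\mathcal O(h^{2\kappa}).
\]

In both constructions, the stated conditions hold when $C$ is large enough, and the two values of $\tilde F(1)$ differ by at least $h^\kappa/c$. By~\eqref{eq:G} with $s_0=1/2$, we have $|F_n(1)-\tilde F(1)|\lesssim n^{-\kappa}$ under both laws, with a constant that does not depend on $K$. For a large enough $K$, the two values of $F_n(1)$ therefore differ by at least $2(g/n)^\kappa$.

Finally, the laws of a single observation satisfy $\textup{KL}(P_0\|P_1)\leq2h$. This is a direct calculation when $Y$ is normal, and it follows from $P_1\geq(1-h)P_0$ otherwise. The divergence for the full sample is thus $\mathcal O(g)$. Lemma~\ref{lem:BH} shows that $\hat F$ misses $F_n(1)$ by at least $(g/n)^\kappa$ with probability at least $e^{-cg}$ under one of the two laws.\qed

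\section{Background results}\label{app:back}

\begin{lemma}[Fuk-Nagaev and von Bahr-Esseen inequalities~\cite{Rio,vBE}]\label{lem:FN}
Let $Y_1,\dots,Y_k$ be independent and centered, and fix $a>1$. There is a constant $c$ depending only on $a$ such that, for all $x>0$,
\[
\P\Big(\Big|\sum_iY_i\Big|\geq x\Big)\leq\frac{c\sum_i\E|Y_i|^a}{x^a}+2\exp\Big(-\frac{x^2}{c\sum_i\E Y_i^2}\Big),
\]
where the exponential term is omitted if $a\leq2$.
\end{lemma}

\begin{lemma}[Concentration function]\label{lem:esseen}
Let $m\in\{1,2\}$, and let $Y_i\in\R^m$ be i.i.d., centered, and isotropic, with $\E\|Y_1\|_2^q\lesssim1$ for a fixed $q>2$. If $k\geq n/4$ and $h\geq n^{-1/2}$, then $n^{-1/2}\sum_{i\leq k}Y_i$ lies in any given cube of side $h$ with probability at most $ch^m$.
\end{lemma}

\begin{proof}
Let $f$ be the characteristic function of $Y_1$. Taylor expansion gives a constant $c_0>0$ such that $|f(\omega)|\leq e^{-\|\omega\|_2^2/4}$ whenever $\|\omega\|_2\leq c_0$. Esseen's inequality~\cite{Esseen} bounds the probability by $ch^m\int_{\|\omega\|_2\leq c_0/h}|f(\omega/\sqrt n)|^kd\omega$, and the integrand is at most $e^{-\|\omega\|_2^2/16}$.
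\end{proof}

\begin{lemma}[Normal comparison inequality~\cite{LS}]\label{lem:LS}
If $Y\sim N(0,R')$ for a correlation matrix $R'$, then
\[
\rho_d(Y)\leq\frac1{2\pi}\sum_{j<k\leq d}|\arcsin R'_{jk}-\arcsin R_{jk}|.
\]
\end{lemma}

\noindent This follows from Theorem 2.1 of~\cite{LS}, with singular matrices covered by continuity.

\begin{lemma}[Bretagnolle-Huber inequality~{\cite[Lemma 2.6]{Tsy}}]\label{lem:BH}
For probability measures $P_0,P_1$ and any event $A$, we have $P_0(A)+P_1(A^c)\geq\frac12\exp(-\textup{KL}(P_0\|P_1))$.
\end{lemma}

\end{document}
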